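# On the optimality of periodic pulse harvesting in age-structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the infinite-horizon harvesting of an age-structured population with non-selective gear, known as the multi-cohort fishery problem. Recruitment is constant, profit is not discounted, and effort has a linear cost and no upper bound. The value of an unharvested cohort is assumed to be a log-concave function of age that vanishes at birth. For every positive cost below the break-even level we prove that optimal harvesting consists, in the long run, of isolated pulses. We then give conditions under which a single periodic train of equal pulses is globally optimal, weakly overtaking optimal solutions exist, and all of them approach this train. These conclusions hold for every such cost if young individuals have no value and the derivative of the cohort value is concave at marketable ages. For von Bertalanffy growth with arbitrary parameters they hold for sufficiently small costs and for costs sufficiently close to break-even. For the costs in between we obtain an explicit sufficient test.

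**Keywords:** age-structured systems, infinite-horizon optimal control, periodic control, pulse fishing, overtaking optimality

**MSC Classification:** 49N20, 49N25, 91B76, 92D25

## 1 Introduction

Skritek and Veliov [16] proved a maximum principle for weakly overtaking optimal controls of age-structured systems, and applied it to a population harvested with the same effort at all ages. Their theorem presupposes an optimal control, and its condition on such a common effort is local. This leaves open whether an optimal control exists and what it does in the long run.

For harvesting the second question is about fifty years old. Clark, Edwards and Friedlaender [6] raised it for the Beverton–Holt model [3], in which recruitment is constant. Gear that kills young and old fish alike may be better used in pulses than continuously. If effort is free, each pulse removes the whole stock and one is led to the Faustmann rotation of forestry [5]. If effort is costly, every pulse leaves survivors, and the problem is infinite-dimensional. Pulse fishing has been found by computation and local analysis in several models [11, 17, 19]. Belyakov and Veliov [2] used a second-order test to show that a periodic effort can outperform constant ones. Such arguments do not show that any periodic regime is optimal. Global results are available for planar systems [1], but we know of none for the continuous-age problem with a positive cost.

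This paper gives such results for constant recruitment, no discounting and unbounded effort. Theorem 1 shows that, for a log-concave cohort value vanishing at birth, optimal long-run harvesting always consists of pulses. Theorem 2 gives a test under which equal and equally spaced pulses form the only optimal long-run regime among all controls. Theorem 3 lists classes of data for which this conclusion holds. One of them allows every cost below break-even. For the classical von Bertalanffy model we settle both ends of the cost range, but not the whole range.

The effort is represented as the intensity of a Poisson process, and log-concavity is used to merge pulses that are too close. The profit lost against the periodic train is then written as a sum of non-negative terms. This last step is inspired by the linear programming bounds of Cohn and Kumar [7]. Related results on equally spaced clusters of particles are due to Sütő [18] and Edwin [8]. Those energies are quadratic in the configuration, whereas the catch depends exponentially on the effort. The identity that overcomes this is Lemma 2. The passage from mean profit to overtaking optimality follows the approach of Leizarowitz [12]; see also [4].

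Section 2 states the problem and Section 3 prepares the tools. The results are formulated in Section 4. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6. Two technical arguments are placed in the Appendix.

## 2 Formulation of the problem

We consider the problem

$$\max_{v\ge0}\int_0^\infty v(t)\Big(\int_0^\infty p(a)\,y(t,a)\,da-c\Big)dt, \tag{1}$$

subject to

$$\Big(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\Big)y=-(\mu(a)+v(t))\,y,\qquad y(t,0)=1,\qquad y(0,a)=y_0(a). \tag{2}$$

Here $y$ is the age density, $\mu$ the natural mortality, $p(a)$ the value of an individual, $v$ the effort and $c$ its unit cost. The harvesting mechanism is that of [16, Section 6.2], where, however, recruitment is linear in the stock and effort is bounded and free.

Let $l(a)=\exp(-\int_0^a\mu)$, which may vanish beyond a finite age, and write $y=l\eta$. We call $\eta(t)=\eta(t,\cdot)$ the *state* and assume $0\le\eta(0)\le1$. The data enter only through $c$ and the *cohort value* $w=pl$. Put

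$$W(x)=\int_0^xw,\qquad W_\infty=\int_0^\infty w,\qquad a_0=\inf\{a:w(a)>0\}.$$

The following assumption is in force throughout.

**Assumption (A1).** The function $w\ge0$ is integrable and log-concave, $w(0+)=0$, and $0<c<W_\infty$.

Log-concavity holds if $\mu$ is non-decreasing and $p$ is log-concave. For $c\ge W_\infty$ harvesting is never profitable. The standard example combines constant mortality with von Bertalanffy growth:

$$w_B(a)=e^{-\mu a}(1-e^{-\kappa a})^3,\qquad \mu,\kappa>0. \tag{3}$$

If fish younger than a landing age $a_0$ are killed but cannot be sold, then $w=w_B\mathbf 1_{[a_0,\infty)}$.

Since effort is unbounded, *admissible controls* are locally finite non-negative measures $V$ on $[0,\infty)$, with $dV=v\,dt$ as a special case. A cohort present during $[s,t)$ escapes harvesting in the proportion $e^{-V[s,t)}$. An atom of size $m$, called a *pulse*, removes the fraction $1-e^{-m}$ of the stock. The profit $J_\tau(V)$ is the value of the catch during $[0,\tau)$ minus $cV[0,\tau)$.

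**Definition 1** ([4, 16]). A control $\hat V$ is *weakly overtaking optimal* (WOO) if $\limsup_{\tau\to\infty}(J_\tau(\hat V)-J_\tau(V))\ge0$ for every control $V$.

A *train* is a measure consisting of pulses of sizes $m_i>0$ at isolated times $t_i<t_{i+1}$. Its *gaps* are $g_i=t_{i+1}-t_i$. It is *$d$-separated* if all $g_i\ge d$.

## 3 Preliminaries

### 3.1. Poisson representation of the catch

Let $\Pi$ be a Poisson process with intensity $V$. It has no point in $[s,t)$ with probability $e^{-V[s,t)}$. Hence the catch from a cohort equals the expected catch when the whole cohort is taken at the first point of $\Pi$ after its birth. The cohorts born between two consecutive points at distance $x$ then yield $W(x)$.

Put $\bar w(a)=\sup_{b\ge a}w(b)$, $\|\eta\|=\int\bar w|\eta|\,da$ and $C_0=\int\bar w<\infty$. The catch from the initial stock is linear in $\eta(0)$ and bounded by $\|\eta(0)\|$. So $J_\tau$ is 1-Lipschitz in the initial state, and a change of that state alters $J_\tau$ by at most $C_0$.

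The points of $\Pi$ cut $[0,\tau]$ into intervals $I$. For a function $\Xi$ and a number $\gamma$ define

$$E^\gamma_\tau(\Xi;V)=\mathbb E\sum_I\Xi(|I|)-cV[0,\tau)-\gamma\tau .$$

Then

$$|J_\tau(V)-\gamma\tau-E^\gamma_\tau(W;V)|\le C_0. \tag{4}$$

The profit on an interval and the final state are continuous under vague convergence of controls, provided that the limit has no atom at the endpoints. An atom at the initial time $0$ is harmless. Indeed, the capture time of almost every cohort converges in law, and $w$ has at most two discontinuities.

### 3.2. Good controls and limit regimes

Let $A(\tau)$ be the supremum of $J_\tau$ over all controls and initial states. It is subadditive and locally bounded, so $\gamma^*=\lim A(\tau)/\tau$ exists and $A(\tau)\ge\gamma^*\tau$. Repeating a control periodically shows that

$$A(\tau)\le\gamma^*\tau+C_0. \tag{5}$$

Rare small pulses are profitable, hence $\gamma^*>0$. By (4), $\gamma^*\le\max_xW(x)/x$.

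Let $U(\eta)\in[0,C_0]$ be the supremum of $J_\tau(V)-\gamma^*\tau$ over $\tau\ge0$ and $V$, for the initial state $\eta$. The function $U$ is 1-Lipschitz. Concatenation of controls shows that

$$\Delta_V(\tau)=U(\eta(0))-U(\eta(\tau))-(J_\tau(V)-\gamma^*\tau)$$

is non-decreasing. We call $V$ *good* if $\Delta_V(\infty)<\infty$, that is, if $J_\tau(V)-\gamma^*\tau$ is bounded. For any other control this difference tends to $-\infty$.

A bound on $\Delta_V$ bounds the effort on unit intervals, because $c>0$. Near-maximizers $V_n$ of $J_n$ have $\Delta_{V_n}(n)$ bounded, so any vague limit point of them is good. Thus good controls exist, and *every WOO control is good*.

A *limit regime* of a good control $V$ is a measure on $\mathbb R$ that is a vague limit of translates $V(t_j+\cdot)$ with $t_j\to\infty$. The limit regimes of $V$ form a non-empty, compact, translation-invariant set. Since $\Delta_V$ converges, each of them satisfies

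$$(\text{profit on }[s,t))-\gamma^*(t-s)=U(\eta(s))-U(\eta(t)). \tag{6}$$

This follows first when $s$ and $t$ are not atoms, and then for all $s<t$ by left continuity. In particular, a limit regime has no interval without effort longer than $C_0/\gamma^*$.

### 3.3. Equal and equally spaced pulses

Let $V_{T,M}$ have pulses of size $M$ at the multiples of $T$, and write $q=e^{-M}$. Its catch per period and its mean profit are

$$Y(T,M)=(1-q)^2\sum_{n\ge1}q^{n-1}W(nT),\qquad \Gamma(T,M)=\frac{Y(T,M)-cM}{T}.$$

Suppose that $w$ is $C^1$ on a neighbourhood of $[T,\infty)$ and $w'\to0$ at infinity. A stationary point of $\Gamma$ is characterized by $Y_T=\Gamma$ and $Y_M=c$. Define

$$\begin{aligned}
h(x)&=-\sum_{n\ge1}nq^n\,w'(nT+|x|),\\
H(x)&=\sum_{n\ge1}nq^n\big[|x|\,w(nT)+W(nT)-W(nT+|x|)\big],\\
S(x)&=\sum_{n\ge1}nq^n\big[W(nT+x)-W(nT-x)-2x\,w(nT)\big],\quad 0\le x\le T.
\end{aligned}$$

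Then $H''=h$ and $H(0)=H'(0)=0$. For $x\ge0$ put

$$DH(x)=q^{-1}H(x-T)-2H(x)+qH(x+T),\qquad s(x)=q^{-1}S((T-x)_+).$$

We shall use the identities

$$Y_T\,x-W(x)=DH(x)+s(x)-2H(T)\cosh M-s(0), \tag{7}$$

$$Y_M=2H(T)+S(T),\qquad Y-TY_T=2H(T)\sinh M+(e^M-1)S(T). \tag{8}$$

To prove (7), let $H_0$ be the series for $H$ with $x\ge -T$ in place of $|x|$. Then $H_0(-x)=H(x)+S(x)$ on $[0,T]$, so $DH_0=DH+s$. In $DH_0(x)$ all terms $W(x+jT)$ with $j\ge1$ cancel. What remains is $Y_Tx-W(x)$ plus a constant, which is found by setting $x=0$.

To prove (8), put $Z_i=\sum n^iq^nW(nT)$ and $Z'=\sum nq^nw(nT)$, and insert

$$Y=2(\cosh M-1)Z_0,\qquad H(T)=TZ'+Z_1-\frac{Z_1-Z_0}{q},\qquad S(T)=\frac{Z_1-Z_0}{q}-q(Z_1+Z_0)-2TZ'.$$

## 4 Main results: pulses and periodicity

**Theorem 1.** *Let (A1) hold, and let $g_*>0$ be the smallest positive solution of $W(g)=\gamma^*g$. Then every limit regime of a good control, and in particular of a WOO control, is a $g_*$-separated train.*

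It follows that every constant effort has mean profit strictly below $\gamma^*$, and that no control with bounded density is WOO.

**Definition 2.** The problem has the *periodic turnpike* $(T,M)$ if the following hold.

1. $\gamma^*=\Gamma(T,M)$.
2. A WOO control exists for every initial state.
3. Every limit regime of every good control, hence of every WOO control, is a translate of the two-sided train $V_{T,M}$.

In that case $V_{T,M}$ is, up to translation, the only periodic control with maximal mean profit.

Put $\theta=\min\{1,\,8(1-c/W_\infty)\}$ if $w=w_B$, and $\theta=1$ otherwise.

**Assumption (A2).** The pair $(T,M)\in(0,\infty)^2$ is a stationary point of $\Gamma$, with $w$ as in Section 3.3 and $\gamma:=\Gamma(T,M)>0$. The function $h$ is positive definite. For some $d\in(a_0,T]$,

$$\theta\sup_{0<x\le d}\frac{W(x)}x<\gamma\qquad\text{and}\qquad S\ge0\ \text{ on }[0,T-d]. \tag{9}$$

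**Theorem 2.** *Under (A1) and (A2) the problem has the periodic turnpike $(T,M)$.*

Assumption (A2) involves only one explicit periodic control. For von Bertalanffy growth it can be checked through finitely many inequalities between numbers (Section 6.2).

The hypotheses of the next theorem concern the data only. Denote by $a_I$ the larger inflection point of $w_B$.

**Theorem 3.** *Let (A1) hold. The problem has a periodic turnpike in each of the following cases.*

*(a) The cost $c\in(0,W_\infty)$ is arbitrary, and one of the following holds:*

- *$a_0>0$, $w\in C^1[a_0,\infty)$, and $w'$ is concave on $[a_0,\infty)$;*
- *$w=w_B\mathbf 1_{[a_0,\infty)}$ with $a_0\ge a_I$.*

*(b) $w=w_B$, and $c$ is sufficiently close to $W_\infty$.*

*(c) $w=w_B\mathbf 1_{[a_0,\infty)}$ with any $a_0\ge0$, and $c$ is sufficiently small.*

*The parameters $\mu,\kappa>0$ are arbitrary. The cost thresholds in (b) and (c) depend on $w$.*

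Case (a) includes unsaleable juveniles and a constant adult price, with survival $e^{-\mu a}$ or with the finite life-span survival $(1-a/\omega)_+^\beta$, $\beta\ge2$.

## 5 Proof of Theorems 1 and 2

The proof has three parts. In Part 1 we remove short gaps without loss, which gives Theorem 1. In Part 2 we compare separated trains with $V_{T,M}$. In Part 3 we return to arbitrary controls and use recurrence to identify their limit regimes.

### Part 1. Merging of pulses

**Lemma 1.** *Let $d>a_0$, $w(d)>0$, and $\theta\sup_{0<x\le d}W(x)/x<\gamma$. Suppose that $J_\tau(V)-\gamma\tau$ is bounded above over all $\tau$ and all $d$-separated trains. Then $\gamma^*\le\gamma$. If $\gamma^*=\gamma$, every limit regime of a good control is a $d$-separated train.*

*Proof.* We add a small reward for short gaps. For every small $\varepsilon>0$ the Appendix constructs a Lipschitz function $\tilde W$ and a log-concave function $\hat w$ with the following properties:

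- $\tilde W>W$ on $(0,d)$, and $\tilde W=W$ elsewhere;
- $(1-\varepsilon)\hat w\le\tilde W'\le(1+\varepsilon)\hat w$;
- $x^{-1}\int_0^x\hat w\le\sup_{0<z\le d}W(z)/z+\varepsilon$ for $0<x\le d$;
- $\hat w=w$ if $a_0=0$.

Fix $N$ and maximize $E^\gamma_\tau(\tilde W;V)$ over all $\tau\ge0$ and all trains with at most $N$ pulses. The catch is bounded while time and effort are charged, so a maximizer exists. Choose one with the fewest pulses. We claim that it is $d$-separated if $\varepsilon$ is small enough, independently of $N$.

Suppose that consecutive pulses of sizes $m_1,m_2$ have a gap $g<d$. Put $q_i=e^{-m_i}$ and $\varphi(b)=\tilde W(b+g)-\tilde W(b)$. Regard $0$ and $\tau$ as points of $\Pi$. Let $L$ be the distance from the first pulse back to the nearest point of $\Pi$, and $R$ the distance from the second pulse forward to the nearest point. These variables are independent, and may be zero. Let $L^\circ,R^\circ$ be the same distances when the two pulses are omitted.

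Each of the two pulses either carries a point of $\Pi$ or does not. Summing over the four outcomes, with $m_1+m_2$ held fixed, shows that the objective equals

$$\text{const}+q_1\big[\mathbb E\varphi(L^\circ)-\varphi(0)\big]+q_2\big[\mathbb E\varphi(R^\circ)-\varphi(0)\big].$$

The product $q_1q_2$ is fixed. If one of the brackets is non-negative, this expression is convex or monotone in $q_1$. All the effort can then be moved to one of the two pulses without loss, contrary to our choice. So both brackets are negative, and

$$\mathbb E\varphi(L)<\varphi(0),\qquad \mathbb E\varphi(R)<\varphi(0). \tag{10}$$

Now delete the gap from the time axis, which also merges the pulses. The objective changes by $\gamma g-\mathbb E\varphi(L+R)$. We reach a contradiction by showing that this is positive.

By Prékopa's theorem [15], the function $\hat\varphi(b)=\int_0^g\hat w(b+x)\,dx$ is log-concave. Hence $\hat\varphi(a+b)\hat\varphi(0)\le\hat\varphi(a)\hat\varphi(b)$. Independence and (10) give

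$$\mathbb E\varphi(L+R)\le\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,\hat\varphi(0).$$

If $\theta=1$, the right side is less than $\gamma g$ for small $\varepsilon$.

If $\theta<1$, then $w=w_B$. Stationarity in $m_1$ gives

$$c=q_1\mathbb E\big[\tilde W(L^\circ)+\tilde W(g+R)-\tilde W(L^\circ+g+R)\big]\le\mathbb E\tilde W(L).$$

Since $W_\infty-W(b)\ge e^{-\mu b}W_\infty$, we get $\mathbb Ee^{-\mu L}\le1-c/((1+\varepsilon)W_\infty)$. The same bound holds for $R$. The subadditivity of $1-e^{-\kappa a}$ yields

$$w_B(a+b+x)\le4\big[w_B(a+x)e^{-\mu b}+w_B(b+x)e^{-\mu a}\big].$$

Integrating over $x\in[0,g]$ and using (10), we obtain $\mathbb E\varphi(L+R)\le(\theta+O(\varepsilon))W(g)<\gamma g$. The claim is proved.

The hypothesis of the lemma, (4), and the boundedness of $\tilde W-W$ now bound $E^\gamma_\tau(\tilde W;V)$ from above on all finite trains. An arbitrary control is approximated by moving the mass of each interval of a fine partition to its left endpoint. So the same bound holds for all controls, and $\gamma^*\le\gamma$.

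If $\gamma=\gamma^*$ and $V$ is good, it follows that $\mathbb E\sum_I(\tilde W-W)(|I|)$ is bounded as $\tau\to\infty$. Suppose that the support of a limit regime contains two points at a distance in $(0,d)$. Then in infinitely many disjoint time windows, with probability bounded below, $\Pi$ has consecutive points whose distance lies in a fixed compact subset of $(0,d)$. The expectation would be unbounded, a contradiction. ∎

*Proof of Theorem 1.* By (5), Lemma 1 applies with $\gamma=\gamma^*$ and any $d\in(a_0,g_*)$. Let $d\to g_*$. ∎

### Part 2. Comparison of separated trains

For a periodic train on $\mathbb R$ with period $P$, let $\mathcal L$ be $\gamma P$ minus the profit per period, where $\gamma=\Gamma(T,M)$. We shall derive from (A2) the following property.

**Property (P).** There are non-negative quantities $\delta_i=\delta(m_i,g_i,m_{i+1},g_{i+1})$ such that $\mathcal L\ge\sum_i\delta_i$ for every periodic $d$-separated train, the sum being over one period. A two-sided $d$-separated train with all $\delta_i=0$ is a translate of $V_{T,M}$.

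Parametrize the train by cumulative effort $u\in\mathbb R$, and let $t(u)$ be the time at which the level $u$ is reached. Thus $t(u)=t_i$ on an interval $(u_i,u_i+m_i)$. With $u$ ranging over one period, put

$$\langle\Xi\rangle=\int\!\!\int_0^\infty e^{-r}\,\Xi\big(t(u)-t(u-r)\big)\,dr\,du .$$

In the variable $u$ the process $\Pi$ has unit intensity, so the catch per period is $\langle W\rangle$. Moreover,

$$\langle1\rangle=\sum m_i,\qquad\langle x\rangle=P,\qquad\langle\mathbf 1_{\{0\}}\rangle=\sum(m_i-1+e^{-m_i}).$$

Hence $\mathcal L=\langle\gamma x+c-W\rangle$. Write $\tau_i=\tanh(m_i/2)$ and $\lambda_i=(1-e^{-2m_i})/2$. For a frequency $k$ put

$$\alpha=2\sinh\tfrac M2\cos\tfrac{kT}2,\qquad\beta=2\cosh\tfrac M2\sin\tfrac{kT}2,\qquad d_i(k)=e^{-\mathrm ikg_i}(\alpha+\mathrm i\beta\tau_i)-(\alpha-\mathrm i\beta\tau_{i+1}).$$

**Lemma 2.** *For $H_k(x)=1-\cos kx$ and every periodic train,*

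$$\langle DH_k\rangle\ge2H_k(T)\sum_i\big[m_i\cosh M-(\cosh M+1)\tau_i\big]+\frac14\sum_i\min\{\lambda_i,\lambda_{i+1}\}\,|d_i(k)|^2 .$$

*Proof.* Define the periodic function

$$z(u)=\int_0^\infty e^{-r}e^{-\mathrm ik(t(u)-t(u-r))}\,dr .$$

During a pulse $z'=1-z$. Across the $i$-th gap $z$ is multiplied by $e^{-\mathrm ikg_i}$. So $|z|^2$ is absolutely continuous with derivative $2\operatorname{Re}z-2|z|^2$, and over a period

$$\int|z|^2\,du=\int\operatorname{Re}z\,du. \tag{11}$$

Put $\zeta=\alpha+\mathrm i\beta=2\sinh\frac{M+\mathrm ikT}2$. Then

$$DH_k(x)=2(\cosh M-1)-\operatorname{Re}\big(\zeta^2e^{-\mathrm ikx}\big).$$

By (11) and $2\alpha-\bar\zeta=\zeta$, we have $\int|\alpha-\zeta z|^2du=\int(\alpha^2-\operatorname{Re}(\zeta^2z))\,du$. Also $2(\cosh M-1)-\alpha^2=(\cosh M-1)H_k(T)$. Therefore

$$\langle DH_k\rangle=(\cosh M-1)H_k(T)\sum m_i+\int|\alpha-\zeta z|^2\,du. \tag{12}$$

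Let $z_i=z(u_i+)$. On the $i$-th pulse,

$$\alpha-\zeta z(u_i+r)=-\mathrm i\beta+\zeta(1-z_i)e^{-r}.$$

Integrating and completing the square gives

$$\int_{u_i}^{u_i+m_i}|\alpha-\zeta z|^2du=\beta^2(m_i-2\tau_i)+\lambda_i|\rho_i|^2,\qquad\rho_i:=\zeta z_i-\alpha+\mathrm i\beta\tau_i .$$

Here $\beta^2=(\cosh M+1)H_k(T)$. At the end of the pulse $\zeta z=\alpha+\mathrm i\beta\tau_i+e^{-m_i}\rho_i$, so

$$\rho_{i+1}-e^{-m_i-\mathrm ikg_i}\rho_i=d_i(k).$$

Thus $|d_i|^2\le2|\rho_i|^2+2|\rho_{i+1}|^2$. Substitution in (12) proves the lemma. ∎

The function $h$ is continuous and positive definite, and it tends to zero at infinity. It is not identically zero, since $\int_0^\infty h=\sum nq^nw(nT)$ is a positive multiple of $Y_T=\gamma$. By Bochner's theorem,

$$H(x)=\int H_k(x)\,k^{-2}\,d\sigma(k)$$

for a finite non-negative measure $\sigma$ with no atom at $0$. Moreover, $H(x)>0$ for $x\ne0$, because otherwise $h$ would be periodic.

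For a $d$-separated train, every difference $t(u)-t(u-r)$ is either $0$ or at least $d$. By (9), $\langle s\rangle\ge s(0)\langle\mathbf 1_{\{0\}}\rangle$. Apply $\langle\cdot\rangle$ to (7), and integrate Lemma 2 against $k^{-2}d\sigma$. The result is $\mathcal L\ge\sum\delta_i$, where

$$\delta_i=e(m_i)+\frac14\min\{\lambda_i,\lambda_{i+1}\}\int|d_i(k)|^2k^{-2}\,d\sigma(k),$$

$$e(m)=cm-2(\cosh M+1)H(T)\tanh\tfrac m2-s(0)(1-e^{-m}).$$

Clearly $e(0)=0$. By (8) and stationarity,

$$e(M)=cM+TY_T-Y=0,\qquad e'(M)=c-Y_M=0 .$$

In addition,

$$e^me''(m)=4(\cosh M+1)H(T)\frac{1-e^{-m}}{(1+e^{-m})^3}+s(0)$$

is strictly increasing. By Rolle's theorem it vanishes in $(0,M)$. So $e$ is first strictly concave and then strictly convex, and $M$ lies in the convex part. It follows that $e(m)>0$ for all $m>0$ other than $M$.

If all $\delta_i$ vanish, then all $m_i=M$. In that case $|d_i(k)|^2=8\sinh^2\frac M2\,H_k(g_i-T)$, so $H(g_i-T)=0$ and $g_i=T$. This proves (P).

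### Part 3. Identification of the limit regimes

This part uses only (P) and the conditions on $d$ in Lemma 1, with $\gamma=\Gamma(T,M)$. Under (A2) these conditions hold: $Y_T>0$ and log-concavity give $w(d)>0$.

*The maximal mean profit.* Repeat a $d$-separated train on $[0,\tau)$ with period $\tau+d$. By (P), $J_\tau\le\gamma(\tau+d)+C_0$. Lemma 1 now gives $\gamma^*=\gamma$, and shows that all limit regimes are $d$-separated trains.

*The limit regimes.* Let $\mathcal R$ be the set of limit regimes of a good control, and let $\hat V\in\mathcal R$. Suppose first that its translates along some sequences $s_j\to-\infty$ and $s_j'\to+\infty$ have the same limit. That limit has an atom. After adjusting the sequences, we may therefore assume that $s_j$ and $s_j'$ are pulse times of $\hat V$ that correspond to this atom.

Then $\|\eta(s_j)-\eta(s_j')\|\to0$. By (6), the profit on $[s_j,s_j')$ equals $\gamma(s_j'-s_j)+o(1)$. Repeat this block periodically. The resulting train is $d$-separated. Its state at $s_j$ agrees with $\eta(s_j')$ at all ages below $s_j'-s_j$, so it has $\mathcal L=o(1)$. By (P), each fixed $\delta_i$ of $\hat V$ is zero. Hence $\hat V$ is a translate of $V_{T,M}$.

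This argument applies to every element of a minimal closed invariant subset of $\mathcal R$, because such elements recur in both time directions. So the orbit of $V_{T,M}$ is the only minimal subset. For an arbitrary $\hat V\in\mathcal R$, both the backward and the forward limit set contain a minimal subset, and therefore contain $V_{T,M}$. The argument thus applies to $\hat V$ as well.

*Existence of a WOO control.* Let $\bar U$ be the mean of $U$ over the periodic orbit. For a good control, the preceding step gives $T^{-1}\int_t^{t+T}U(\eta(r))\,dr\to\bar U$. Hence

$$\frac1\tau\int_0^\tau\big(J_t(V)-\gamma t\big)\,dt\;\longrightarrow\;U(\eta(0))-\bar U-\Delta_V(\infty). \tag{13}$$

By Section 3.1 and the monotonicity of $\Delta_V$, the functional $V\mapsto\Delta_V(\infty)$ is vaguely lower semicontinuous. Its sublevel sets are compact, so it has a minimizer $\hat V$. For good $V$, (13) implies $\limsup(J_\tau(\hat V)-J_\tau(V))\ge0$. For any other $V$ the difference tends to $+\infty$. Thus $\hat V$ is WOO, and Theorem 2 is proved. ∎

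## 6 Applications: proof of Theorem 3

### 6.1. Unsaleable juveniles and arbitrary cost

In both alternatives of case (a), $w$ is convex and non-increasing on $[a_0,\infty)$. Since $c<W_\infty$, the function $\Gamma$ attains a positive maximum $\gamma$ on $\{T\ge a_0,\ M\ge0\}$, and $M>0$ there.

The maximizer has $T>a_0$. Indeed, for $T=a_0$ the numbers $I_n=\int_{nT}^{(n+1)T}w$ satisfy $I_0=0$ and are non-increasing for $n\ge1$. Since $Y=(1-q)\sum q^nI_n$,

$$Y(2T,2M)-2Y(T,M)=(1-q)^2\sum_{j\ge0}q^{2j}\big(I_{2j+1}-q^2I_{2j+2}\big)>0 .$$

So the maximizer is a stationary point.

By convexity of $w$, every term of $S(x)$ is non-negative for $x\le T-a_0$. Hence (9) holds for $d$ slightly larger than $a_0$.

If $w'$ is concave, then $h$ is convex on $[0,\infty)$ and tends to zero. It is positive definite by Pólya's criterion [9, Chapter XV]. In the von Bertalanffy alternative, positive definiteness follows from Lemma 3 below. Theorem 2 now proves (a). ∎

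### 6.2. A finite test for von Bertalanffy growth

Let $w=w_B\mathbf 1_{[a_0,\infty)}$ and $T>a_0$. Let $S_B$ be the function $S$ formed with $w_B$ and extended analytically, so that $S=S_B$ on $[0,T-a_0]$. Put

$$\mu_j=\mu+j\kappa,\qquad b_j=(-1)^j\binom3j\frac{\mu_j^2}{2\sinh^2\frac{M+\mu_jT}2},\qquad j=0,\dots,3 .$$

Summation of the series gives

$$S_B(x)=\sum_jb_j\frac{\sinh\mu_jx-\mu_jx}{\mu_j^3},\qquad \int_{\mathbb R}h(x)e^{\mathrm ikx}dx=\sum_j\frac{b_j}{\mu_j^2+k^2}. \tag{14}$$

**Lemma 3.** *Suppose that*

$$S_B'''(0)>0,\qquad S_B'''(T)>0,\qquad S_B'(T)<0. \tag{15}$$

*Then $h$ is positive definite. If $0\le x\le T$ and $S_B(x)\ge0$, then $S_B\ge0$ on $[0,x]$. Conditions (15) hold whenever $M>0$ and $T>a_I$.*

The proof is in the Appendix. Consequently, a stationary point with $\gamma>0$ and $T>a_0$ is the periodic turnpike if (15) holds and some $d\in(a_0,T]$ satisfies the first inequality in (9) together with $S_B(T-d)\ge0$.

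As a rounded numerical illustration, not used in any proof, take $\mu=\kappa=1$, $a_0=0$ and $M=\log4$. Stationarity gives $T\approx2.45$, which exceeds $a_I\approx2.23$. It also gives $c\approx0.14\,W_\infty$ and $\gamma\approx0.039$. The test is passed with $d=0.95$, where $W(d)/d\approx0.037$ and $S(T-d)>0.0005$.

### 6.3. Costs close to break-even

Let $w=w_B$. The series in Section 3.3 extend smoothly to $M=0$. Since $w(0)=w'(0)=w''(0)=0$, telescoping at $M=0$ gives

$$S'(T)=0,\qquad S''(T)=2(h(0)-h(T)),\qquad S'''(T)=S'''(0)=:\psi(T). \tag{16}$$

By (14), $\psi(T)>0$ for large $T$. For small $T$,

$$\psi(T)=\frac{T^2}{120}\sum_j(-1)^j\binom3j\mu_j^4+O(T^4)<0 .$$

Let $T_0$ be the largest zero of $\psi$.

At $(T,M)=(T_0,0)$ the even function $S'''$ vanishes at $0$ and $\pm T_0$. It also changes sign at some $x_0\in(0,T_0)$, because $\int_0^{T_0}(T_0-x)S'''\,dx=S'(T_0)=0$. By Descartes' rule for exponential sums [14, Part V], it has at most six real zeros counted with multiplicity. We have found all of them, and the positive ones are simple. As $S'''$ is negative at infinity, it is negative on $(0,x_0)$ and positive on $(x_0,T_0)$. Therefore

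$$S(T_0)=\frac12\int_0^{T_0}(T_0-x)(x_0-x)S'''(x)\,dx<0 .$$

On the other hand, at $M=0$ we have $S(T)\to W_\infty$ as $T\to\infty$. Choose $T_0<T_1<T_2$ such that, at $M=0$, $S(T)<0$ for $T=T_1$ and $S(T)>0$ for $T=T_2$. Then $\psi>0$ on $[T_1,T_2]$.

Maximize $\Gamma$ over $[T_1,T_2]\times[0,\infty)$. We have $Y=MW_\infty+O(M^2)$ and $Y\le(1-q)W_\infty$. So the maximum $\gamma$ is positive, and the maximizer satisfies $M>0$, $Y_M=c$, and $M\to0$ as $c\uparrow W_\infty$. By (8), at the maximizer,

$$T^2\Gamma_T=-2H(T)(\sinh M-M)-S(T)(e^M-1-M)=-\tfrac12S(T)M^2+O(M^3).$$

The sign of this derivative excludes $T=T_1$ and $T=T_2$. Hence the maximizer is stationary, and $S(T)=O(M)$. Uniformly for $T\in[T_1,T_2]$ we also have

$$\gamma=Y_T\asymp M^2,\qquad\theta\le8(1-Y_M/W_\infty)=O(M).$$

For small $M>0$,

$$S'(T)=2(\cosh M-1)\sum nq^nw(nT)-2\sinh M\sum q^nw(nT)<0 .$$

Together with (16), this gives (15) for small $M$, uniformly on $[T_1,T_2]$. So $h$ is positive definite, and so is its limit at $M=0$. That limit is non-zero and decays, whence $h(T)<h(0)$. By (16) and compactness, $S''(T)\ge2c_1>0$ for small $M$.

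Take $d=M^{2/5}$. For small $M$, Taylor's formula gives

$$S(T-d)\ge-CM+c_1d^2-Cd^3>0 .$$

Also $\theta\sup_{x\le d}W(x)/x=O(Md^3)=O(M^{11/5})<\gamma$. By Lemma 3, (A2) holds, and (b) is proved. ∎

### 6.4. Small costs

Here we verify (P) directly. Let $a_1$ be the age at which $w$ is maximal. On $(a_1,\infty)$ we have $w'<0$, and the ratios $w''/w'$ and $w'''/w'$ are bounded at infinity. The function $W(x)/x$ increases up to a unique maximizer $T_F>a_1$, the Faustmann rotation. Fix $d\in(a_1,T_F)$ so close to $T_F$ that $2W(d)>W(2d)$.

The ratio $Y/T$ is the average of the numbers $W(nT)/(nT)$ with weights $(1-q)^2nq^{n-1}$. On the box $(T,q)\in[d,2T_F]\times[0,\frac12]$ it therefore has its only maximum at $(T_F,0)$. Hence the maximizers of $\Gamma$ on this box, which have $q>0$, tend to $(T_F,0)$ as $c\to0$. For small $c$ they are stationary, and $\gamma\to W(T_F)/T_F$. So $d$ satisfies the conditions of Lemma 1.

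For a periodic $d$-separated train define

$$Q_{i,n}=-\int_0^{g_i}\!\!\int_0^{g_{i+n}}w'(x+x'+g_{i+1}+\dots+g_{i+n-1})\,dx'\,dx .$$

The gaps $i$ and $i+n$ belong to the same interval of $\Pi$ with probability $e^{-(m_{i+1}+\dots+m_{i+n})}$. Expanding $W$ of a sum of consecutive gaps, we find that the catch per period is

$$\sum_iW(g_i)-\sum_i\sum_{n\ge1}e^{-(m_{i+1}+\dots+m_{i+n})}Q_{i,n}. \tag{17}$$

All $Q_{i,n}$ are positive. Moreover, the first and second partial derivatives of $\log Q_{i,n}$ are bounded, uniformly in $n$ and in gaps at least $d$. For $n=1$ this follows from $Q_{i,1}\ge2W(d)-W(2d)$. For $n\ge2$ it follows from the bounds on $w''/w'$ and $w'''/w'$ on $[d,\infty)$.

Let $Q_n$ be the value of $Q_{i,n}$ when all gaps equal $T$, and put $K_n=q^nQ_n$. By (17), the condition $Y_M=c$ reads $\sum nK_n=c$. Write each term of the double sum in (17) as $K_ne^{x_{i,n}}$, where

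$$x_{i,n}=\log(Q_{i,n}/Q_n)+nM-(m_{i+1}+\dots+m_{i+n}).$$

Use $e^x\ge1+x$, keeping the remainder when $n=1$. The pulse sizes cancel from the linear terms, and we obtain

$$\mathcal L\ge\Psi+K_1\sum_i\big(e^{x_{i,1}}-1-x_{i,1}\big),$$

$$\Psi=\sum_i\Big[\gamma g_i+cM-W(g_i)+\sum_nK_n\big(1+\log(Q_{i,n}/Q_n)\big)\Big].$$

When all gaps equal $T$, $\Psi$ vanishes, and each of its partial derivatives equals $\gamma-Y_T=0$.

Put $\vartheta(x)=\min\{x^2,|x|\}$. Since $w'<0$ on $[d,\infty)$, the first-order Taylor remainder of $-W(g_i)$ at $T$ is at least $c_2\vartheta(g_i-T)$. Here $c_2>0$ is uniform for $T$ near $T_F$. The remainder of $\log Q_{i,n}$ is at most

$$C(n+1)^2\sum_{j=i}^{i+n}\vartheta(g_j-T)$$

in absolute value. As $\sum(n+1)^3K_n=O(q)$, for small $c$ we get $\Psi\ge\frac12c_2\sum\vartheta(g_i-T)$. Thus (P) holds with

$$\delta_i=\tfrac12c_2\,\vartheta(g_i-T)+K_1\big(e^{x_{i,1}}-1-x_{i,1}\big).$$

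Part 3 of Section 5 now proves (c). ∎

## Appendix

**Construction used in Lemma 1.** If $a_0=0$, take $\hat w=w$. Otherwise put

$$\hat w(a)=\sup_{b\ge a}w(b)e^{-K(b-a)}$$

with $K$ large. This function is log-concave, is at least $w$, and is positive on $(0,d]$.

Fix $a'\in(a_0,d)$. For large $K$ we have $\hat w=w$ on $[a',\infty)$. As $K\to\infty$, the number $\epsilon_K=\int(\hat w-w)$ tends to zero, and $\hat w\to0$ uniformly on $[0,a_0/2]$. This gives the required bound on the averages of $\hat w$. Increase $K$ so that $\epsilon_K<\varepsilon(W(d)-W(a'))$.

With $\hat W(x)=\int_0^x\hat w$, define $\tilde W=W$ on $[d,\infty)$ and

$$\tilde W(x)=\min\big\{(1+\varepsilon)\hat W(x),\;W(d)-(1-\varepsilon)(\hat W(d)-\hat W(x))\big\},\qquad0\le x\le d .$$

Both entries of the minimum exceed $W$ on $(0,d)$. The first is the smaller at $0$, and the second is the smaller at $d$. Hence $\tilde W(0)=0$ and $\tilde W(d)=W(d)$. The bounds on $\tilde W'$ are immediate. ∎

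**Proof of Lemma 3.** We use Descartes' rule for exponential sums and for power series [14, Part V]. The function $S_B'''(x)=\sum b_j\cosh\mu_jx$ has at most three positive zeros, and is negative for large $x$. Since $S_B'(T)=\int_0^T(T-x)S_B'''\,dx<0$, conditions (15) place its positive zeros as $x_1<x_2<T<x_3$.

Thus $S_B'''$ has the signs $+,-,+$ on $(0,T)$. Because $S_B'(0)=S_B''(0)=0$, the function $S_B'$ starts positive and changes sign at most twice on $(0,T)$. It is negative at $T$, so it changes sign exactly once. Hence $S_B$ first increases and then decreases, which proves the second assertion.

Suppose that the Fourier transform in (14) vanishes at some $k$. Then the non-zero vector $(b_j)$ is orthogonal to the four vectors $(1/(\mu_j^2+k^2))_j$ and $(\cosh\mu_jx_l)_j$, $l=1,2,3$. These vectors are therefore dependent. So there is a non-zero function

$$F(\nu)=r_0+(\nu^2+k^2)\sum_{l=1}^3r_l\cosh\nu x_l$$

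that vanishes at the four points $\nu=\mu_j$.

The Taylor coefficients in $\nu^2$ of the last sum have the signs of $\sum_lr_lx_l^{2n}$, and so change sign at most twice. Multiplication by $\nu^2+k^2$ adds no sign change, and addition of $r_0$ adds at most one. Hence $F$ has at most three positive zeros, a contradiction. The Fourier transform thus never vanishes. For large $k$ it is asymptotic to $S_B'''(0)/k^2>0$, so it is positive everywhere.

Finally, let $T>a_I$ and $M>0$. Then $w_B''(nT)>0$ for $n\ge1$, and $w_B''(0)=0$. Since

$$S_B'''(x)=\sum nq^n\big[w_B''(nT+x)+w_B''(nT-x)\big],$$

the first two inequalities in (15) follow. The sequence $w_B(nT)$, $n\ge1$, is decreasing, so $(1-q)\sum nq^nw_B(nT)\le\sum q^nw_B(nT)$. Therefore

$$S_B'(T)=\frac{1-q}{q}\Big[(1-q)\sum nq^nw_B(nT)-(1+q)\sum q^nw_B(nT)\Big]<0 .\qquad∎$$

## References

[1] Z. Artstein and I. Bright. Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.*, 48:4963–4986, 2010.

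[2] A. O. Belyakov and V. M. Veliov. Constant versus periodic fishing: age structured optimal control approach. *Math. Model. Nat. Phenom.*, 9(4):20–37, 2014.

[3] R. J. H. Beverton and S. J. Holt. *On the Dynamics of Exploited Fish Populations*. HMSO, London, 1957.

[4] D. A. Carlson, A. B. Haurie, and A. Leizarowitz. *Infinite Horizon Optimal Control*. Springer, Berlin, 1991.

[5] C. W. Clark. *Mathematical Bioeconomics*. Wiley, New York, 2nd edition, 1990.

[6] C. W. Clark, G. Edwards, and M. Friedlaender. Beverton–Holt model of a commercial fishery: optimal dynamics. *J. Fish. Res. Board Can.*, 30:1629–1640, 1973.

[7] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 20:99–148, 2007.

[8] R. Edwin. Distribution of points on the real line under a class of repulsive potentials. arXiv:2405.11428, 2024.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, New York, 2nd edition, 1971.

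[10] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[11] R. Hannesson. Fishery dynamics: a North Atlantic cod fishery. *Canad. J. Econ.*, 8:151–173, 1975.

[12] A. Leizarowitz. Infinite horizon autonomous systems with unbounded cost. *Appl. Math. Optim.*, 13:19–43, 1985.

[13] V. V. Nemytskii and V. V. Stepanov. *Qualitative Theory of Differential Equations*. Princeton University Press, 1960.

[14] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, Berlin, 1976.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[16] B. Skritek and V. M. Veliov. On the infinite-horizon optimal control of age-structured systems. ORCOS Research Report 2014-03, TU Wien; *J. Optim. Theory Appl.*, 167:243–271, 2015.

[17] S. I. Steinshamn and P. Golubtsov. A bioeconomic analysis of an age-structured fish stock continuous in time and age. SNF Working Paper 15/14, 2014.

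[18] A. Sütő. Superimposed particles in 1D ground states. arXiv:1009.0431, 2010.

[19] O. Tahvonen. Economics of harvesting age-structured fish populations. *J. Environ. Econ. Manage.*, 58:281–299, 2009.
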